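\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\alg}{\textsf{MF-MI-Greedy}}
\newcommand{\explore}{\textsf{Explore-LF}}
\newcommand{\sfopt}{\textsf{SF-GP-OPT}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\info}[2]{\mathbb{I}(\mathbf{y}_{#1};f_m\mid\mathbf{y}_{#2})}

\title{A Short Proof of a Regret Bound for\\ Multi-fidelity Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much reward can an optimizer lose by spending part of its budget on cheap
approximations of the objective? Song, Chen and Yue answered this question for
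their algorithm \alg: its regret exceeds that of its single-fidelity subroutine
by at most a multiple of the information collected at low fidelities. In this
paper, we give a shorter proof of their theorem, with the same constants and the
same success probability. We bound the number of target queries from below and
substitute this one inequality into the definition of regret. The argument needs
no lemma and no exact regret decomposition, and it does not assume that the last
query exhausts the budget exactly. A one-point example shows that the resulting
bound is attained, and that none of the three facts used in the proof can be
dropped.
\end{abstract}

\section{Introduction}

An expensive experiment often comes with cheaper substitutes. A controller can be
simulated before it is tried on a robot, and a physical design can be evaluated
on a coarse mesh before a fine one. Multi-fidelity optimization asks how to share
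one budget among such sources. The difficulty is that a cheap query earns no
reward, and it uses budget that could have paid for queries to the true objective.

\citet{song} control this loss with a threshold rule. Their algorithm, \alg, buys
a batch of cheap queries only if the batch returns enough information per unit
cost. Their main theorem turns a regret bound for the queries to the true
objective into a regret bound for the whole run.

In this paper, we derive that theorem by counting. Suppose that a run with budget
$\Lambda$ makes $k$ target queries at cost $\lambda_m$ each, and buys
$\gamma_\cL$ units of low-fidelity information at a price of at most
$\alpha_\Lambda$ per unit. The run does not end while any budget remains, so
\[
  \Lambda\le k\lambda_m+\alpha_\Lambda\gamma_\cL .
\]
Regret is defined by a formula that is nondecreasing in $\Lambda$, and inserting
this bound gives the theorem. Our contributions are the following.
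\begin{itemize}
\item We prove the main theorem of \citet{song} at full strength, from an
  inequality that holds on each individual run (\S\ref{sec:analysis}). The
  complete proof is the single paragraph in Appendix~\ref{app:main}.
\item From the same count we obtain a bound on simple regret, and a bound for the
  variant of the algorithm that may never overspend (\S\ref{sec:regret}).
\item We show that the inequality is sharp and that each ingredient of its proof
  is needed (\S\ref{sec:examples}).
\end{itemize}

\section{Background and Related Work}
We recall the notion of information that the algorithm uses, and then describe
the analyses closest to ours.

\subsection{Background on Gaussian Processes}
A Gaussian process (GP) is a random function whose values at any finitely many
points are jointly Gaussian \citep{rasmussen}. For finite lists of queries $\cA$
and $\cS$, with repetitions allowed, let $\mathbf y_\cA$ and $\mathbf y_\cS$ be
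the corresponding noisy observations. The \emph{information gain}
$\info{\cA}{\cS}$ is the mutual information between $\mathbf y_\cA$ and the
target function $f_m$ given $\mathbf y_\cS$, computed under the GP model with the
queries held fixed. We need to know only that it is nonnegative and that it
vanishes when $\cA$ is empty.

\subsection{Bayesian Optimization under a Budget}

\paragraph{Single-fidelity Gaussian process optimization}
Regret bounds in terms of information gain go back to the analysis of
\textsf{GP-UCB} by \citet{srinivas}. The theorem studied here takes a bound of
this kind as its hypothesis, so its proof uses no result from that literature.

\paragraph{Budgeted bandits}
Bounding the number of plays from below is an established device, and we borrow
it. \citet[Lemma~6]{tranthanh} use the stopping rule of a budget-limited bandit
algorithm to bound its expected number of pulls. \citet[Appendix~B]{sen} bound
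the number of evaluations made by a multi-fidelity tree search, and divide
cumulative regret by this number to bound simple regret.
Corollary~\ref{cor:simple} follows the same pattern.

\paragraph{Multi-fidelity Bayesian optimization}
\citet{kandasamy} analyze an upper confidence method when each fidelity has a
bounded error, and \citet{lu} give simple regret guarantees under an
autoregressive model. The closest work is that of \citet{song}, to whom the
algorithm, the notion of regret and the theorem are due. We know of no other
proof of their theorem.

Their proof starts from the identity
\begin{equation}\label{eq:identity}
  k\lambda_m=\Lambda-(\text{total low-fidelity cost}).
\end{equation}
A chain of five equalities then splits the regret into a low-fidelity part and a
target part, and the two parts are bounded separately and recombined. That proof
is already elementary, and we keep its central observation, namely that the
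threshold rule bounds cost by information. What we remove is the exact
accounting, that is, the identity and the decomposition built on it. This also
closes a small gap, because \eqref{eq:identity} fails whenever the last query
overshoots the budget (\S\ref{sec:needed}).

\section{Problem Statement}
The setting is that of \citet{song}.

\paragraph{Payoff function and auxiliary functions}
The functions $f_1,\dots,f_m:\cX\to\mathbb R$ are drawn from a joint GP. The goal
is to maximize the target $f_m$, and the other functions are its lower
fidelities. We write $f_m^*=\max_{x\in\cX}f_m(x)$ and keep the standing
assumption of \citet{song} that $f_m^*\ge0$.

\paragraph{Action, reward, and cost}
The action $\langle x,\ell\rangle$ costs $\lambda_\ell>0$ and reveals $f_\ell(x)$
plus independent Gaussian noise. Its reward is $f_m(x)$ if $\ell=m$, and zero
otherwise. The total cost of a list $\cA$ of actions is $\Lambda_\cA$, and $\cup$
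denotes concatenation of lists. The budget is $\Lambda>0$.

\section{The Multi-fidelity BO Framework}
Algorithms~\ref{alg:main} and~\ref{alg:explore} restate \alg. Its parameters are
an arbitrary single-fidelity optimizer \sfopt\ and a positive function $\alpha$.
We put $\alpha_\Lambda=\max_{0<B\le\Lambda}\alpha(B)$. Both loops terminate,
since all costs are positive.

\begin{algorithm}[ht]
\caption{\alg\ \citep{song}}\label{alg:main}
Start with $\cS=\emptyset$ and $B=\Lambda$. While $B>0$, do the following.
\begin{enumerate}\itemsep0pt
\item Query the list $\cL$ returned by $\explore(B,\cS)$.
\item Query $\langle x,m\rangle$, where \sfopt\ chooses $x$ given
  $\mathbf y_{\cS\cup\cL}$.
\item Set $\cS\leftarrow\cS\cup\cL\cup\{\langle x,m\rangle\}$ and
  $B\leftarrow\Lambda-\Lambda_\cS$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\explore(B,\cS)$ \citep{song}}\label{alg:explore}
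Start with $\cL=\emptyset$ and repeat the following.
\begin{enumerate}\itemsep0pt
\item Among actions $a=\langle x,\ell\rangle$ with
  $\lambda_\ell\le B-\Lambda_\cL-\lambda_m$, choose one that maximizes
  $\info{\{a\}}{\cS\cup\cL}/\lambda_\ell$. If no action is affordable, or if
  $\ell=m$, return $\cL$.
\item (Threshold test.) Let $\cL'=\cL\cup\{a\}$. If
  $\info{\cL'}{\cS}/\Lambda_{\cL'}<1/\alpha(B)$, return $\cL$.
\item Set $\cL\leftarrow\cL'$.
\end{enumerate}
\end{algorithm}

\paragraph{Exploration phase}
The number $\alpha(B)$ is the highest average price that \explore\ will pay for a
unit of information. The way candidates are chosen in Step~1 plays no part in the
main proof.

\paragraph{Optimization phase}
Each round ends with exactly one target query. The algorithm makes this query
even if $0<B<\lambda_m$, so the total cost may exceed $\Lambda$, by less than
$\lambda_m$. Corollary~\ref{cor:hard} covers the variant that stops instead.

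\section{Theoretical Analysis}\label{sec:analysis}
We first fix the quantities that appear in the bound, and then state the theorem
and two consequences of its proof.

\subsection{Multi-fidelity Regret}

\begin{definition}[Episode]
An \emph{episode} is one round of Algorithm~\ref{alg:main}, and $k$ is the number
of episodes in the run. Episode $j$ starts from the history $\cS_j$, queries a
possibly empty low-fidelity list $\cL_j$, and ends with the action
$\langle x_j,m\rangle$. We write
\[
  I_j=\info{\cL_j}{\cS_j},\qquad \gamma_\cL=\sum_{j=1}^k I_j .
\]
\end{definition}

\begin{definition}[Cumulative regret]
The cumulative regret $R$ of the run, and the cumulative regret $R_m$ incurred by
\sfopt\ during the run, are
\begin{equation}\label{eq:regret}
  R=\frac{\Lambda}{\lambda_m}f_m^*-\sum_{j=1}^k f_m(x_j),\qquad
  R_m=kf_m^*-\sum_{j=1}^k f_m(x_j).
\end{equation}
\end{definition}

\subsection{Regret Analysis}\label{sec:regret}
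Let $\gamma_m$ be the information gain of the target queries. It enters only
through the hypothesis on \sfopt.

\begin{theorem}\label{thm:main}
Let $C_2=f_m^*/\lambda_m$. Every run of \alg\ satisfies
\begin{equation}\label{eq:pathwise}
  R\le R_m+C_2\alpha_\Lambda\gamma_\cL .
\end{equation}
In particular, if $R_m\le C_1\sqrt{\Lambda\gamma_m}$ with probability at least
$1-\delta$, where $C_1$ does not depend on $\Lambda$, then with probability at
least $1-\delta$,
\[
  R\le C_1\sqrt{\Lambda\gamma_m}+C_2\alpha_\Lambda\gamma_\cL .
\]
\end{theorem}

Appendix~\ref{app:main} contains the proof. The second assertion is the main
theorem of \citet{song}, and $C_2$ is the constant that their argument produces.
It depends on $f_m$ but not on $\Lambda$. If a nonrandom constant is wanted,
choose $F$ with $\Pr(f_m^*>F)\le\delta'$. The bound then holds with
$C_2=F/\lambda_m$, with probability at least $1-\delta-\delta'$.

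Since the proof counts target queries, it also controls the best point queried.
In this bound, exploration costs only a multiplicative factor.

\begin{corollary}\label{cor:simple}
On every run with $\alpha_\Lambda\gamma_\cL<\Lambda$,
\[
  f_m^*-\max_{j\le k}f_m(x_j)\le
  \frac{\lambda_mR_m}{\Lambda-\alpha_\Lambda\gamma_\cL}.
\]
\end{corollary}

If overspending is forbidden, the bound grows by at most one optimal reward.

\begin{corollary}\label{cor:hard}
Replace the condition $B>0$ in Algorithm~\ref{alg:main} by $B\ge\lambda_m$. Then
every run costs at most $\Lambda$ and satisfies
$R\le R_m+C_2\alpha_\Lambda\gamma_\cL+f_m^*$. The last term can be omitted if the
run spends exactly $\Lambda$. It can also be omitted if the run makes a
low-fidelity query, provided that $C_2$ is increased by
$f_m^*/\min_\ell\lambda_\ell$.
\end{corollary}

To conclude that a particular instance of \alg\ is no-regret, one must still
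check that $R_m$ and $\alpha_\Lambda\gamma_\cL$ are $o(\Lambda)$. That question
is separate from the theorem, and we do not address it. We note that for
\textsf{GP-MI}, one of the subroutines suggested by \citet{song}, the published
guarantee was withdrawn in an erratum \citep{contal}.

\section{Examples}\label{sec:examples}
We test inequality \eqref{eq:pathwise} on an instance where every run can be
computed by hand. The proofs in the appendix do not depend on this section.

\subsection{Setup}
Let $\cX$ be a single point, let $m=2$, and let $f_1=f_2=Z\sim\mathcal N(\mu,1)$.
The noise has unit variance, and the costs are $\lambda_1=1$ and $\lambda_2=2$.
Then $R_m=0$ and $C_2=Z/2$. Unless stated otherwise we work on the event $Z>0$,
whose probability is close to one for large $\mu$.

After $s$ queries, $i$ further queries have information gain
$\frac12\log\frac{1+s+i}{1+s}$, whatever their fidelities. Step~1 of \explore\
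therefore chooses the cheaper fidelity whenever it is affordable.

\subsection{The Bound Is Attained}\label{sec:tight}
Let $\alpha(B)=2t/\log(1+t)$ with $t=\max\{B-2,1\}$, and let $\Lambda=n+2$ for an
integer $n\ge1$. The function $t/\log(1+t)$ is increasing, so
$\alpha_\Lambda=\alpha(\Lambda)=2n/\log(1+n)$. In the first episode, the $i$th
cheap query is affordable exactly when $i\le n$. It then passes the test, because
$\log(1+i)/(2i)\ge1/\alpha(\Lambda)$. Hence $k=1$,
$\alpha_\Lambda\gamma_\cL=n$, and
\[
  R=\frac{n+2}{2}Z-Z=\frac{nZ}{2}=R_m+C_2\alpha_\Lambda\gamma_\cL .
\]
Here $\gamma_m\le\frac12\log2$, so $\sqrt{\Lambda\gamma_m}=O(\sqrt n)$. Thus, for
general $\alpha$, the constant $C_2$ cannot be lowered even at the price of a
larger $C_1$.

\subsection{Each Ingredient Is Needed}\label{sec:needed}
The proof of \eqref{eq:pathwise} uses three facts: the threshold test, the loop
condition $B>0$, and the sign of $f_m^*$. We drop them one at a time, taking
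$\alpha\equiv1$.

\paragraph{The threshold test}
Without the test, the run with $\Lambda=n+2$ is the one in \S\ref{sec:tight}. Its
regret is $nZ/2$, while the right side of \eqref{eq:pathwise} is only
$\frac Z4\log(1+n)$.

\paragraph{The loop condition}
With the test in place no cheap query is accepted, since one query gains at most
$\frac12\log2<1$. So $\gamma_\cL=0$ and the right side of \eqref{eq:pathwise} is
zero. Let $\Lambda=2r+\rho$ with an integer $r\ge1$ and $0<\rho<2$. Under the
condition $B\ge\lambda_m$ we get $k=r$ and $R=\rho Z/2>0$. Letting $\rho$ tend to
$2$ shows that the term $f_m^*$ in Corollary~\ref{cor:hard} is sharp.

\paragraph{The sign of $f_m^*$}
With the same budget and the original condition $B>0$, we get $k=r+1$, so the
identity \eqref{eq:identity} fails. The regret is $(\rho/2-1)Z$, and
\eqref{eq:pathwise} holds if and only if $Z\ge0$.

\section{Conclusion}
We derived the regret bound of \citet{song} from a single deterministic
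inequality between the budget, the number of target queries, and the low-fidelity
information. The derivation keeps the original constants and does not require
the budget to be spent exactly. The same count gives a simple regret bound and
handles a strict budget.

\appendix
\section{Proofs for \S\ref{sec:analysis}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Each list $\cL_j$ either is empty or has passed the threshold test, whose
threshold is at least $1/\alpha_\Lambda$. In both cases it costs at most
$\alpha_\Lambda I_j$. The run continues until it has spent at least $\Lambda$, so
\begin{equation}\label{eq:count}
  \Lambda\le\sum_{j=1}^k(\lambda_m+\alpha_\Lambda I_j)
  =k\lambda_m+\alpha_\Lambda\gamma_\cL .
\end{equation}
As $f_m^*\ge0$, substituting this bound for $\Lambda$ in \eqref{eq:regret} gives
$R\le R_m+(f_m^*/\lambda_m)\,\alpha_\Lambda\gamma_\cL$. This holds on every run,
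and in particular on the event that $R_m\le C_1\sqrt{\Lambda\gamma_m}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:simple}}
\begin{proof}
The $k$ nonnegative gaps $f_m^*-f_m(x_j)$ sum to $R_m$, so the smallest is at
most $R_m/k$. By \eqref{eq:count},
$k\ge(\Lambda-\alpha_\Lambda\gamma_\cL)/\lambda_m>0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:hard}}
\begin{proof}
An episode now starts only if $B\ge\lambda_m$, and Step~1 of \explore\ keeps
$\Lambda_\cL\le B-\lambda_m$. So no episode overspends, and the run ends with a
remainder $\rho\in[0,\lambda_m)$. Each $\cL_j$ still costs at most
$\alpha_\Lambda I_j$, so \eqref{eq:count} holds with $\Lambda-\rho$ on the left.
Substituting in \eqref{eq:regret} gives
\[
  R\le R_m+C_2\alpha_\Lambda\gamma_\cL+\frac{\rho}{\lambda_m}f_m^* .
\]
The last term is at most $f_m^*$, and it is zero if $\rho=0$. If some $\cL_j$ is
nonempty, then
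$\min_\ell\lambda_\ell\le\Lambda_{\cL_j}\le\alpha_\Lambda\gamma_\cL$, and so
$f_m^*\le(f_m^*/\min_\ell\lambda_\ell)\,\alpha_\Lambda\gamma_\cL$.
\end{proof}

\end{document}
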